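# The Csiszár order with two canonical correlations: exact characterization and sharp bounds on the number of indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butucea, Delmas, Dutfoy and Schoonaert showed that a single number decides the Csiszár order of Gaussian inputs when the output is one-dimensional, and left open its description for a two-dimensional output. We solve this problem. For Gaussian couples with at most two nonzero canonical correlations, the order is decided by the largest canonical correlation, the mutual information, and one hockey-stick index whose threshold depends on the two inputs. We then show that no fixed finite list of scores, Csiszár indices or not, can replace this test. In every open set of parameters, representing the order on $N\ge4$ inputs may require $\lfloor N/2\rfloor$ scores, the maximum for any partial order. The same holds for Bernoulli inputs with a non-constant Bernoulli output, unless the output is balanced, in which case two scores suffice. Finally, on suitable compact sets of Gaussian parameters in any dimension $d\ge2$, the number of scores needed for relative accuracy $\varepsilon$ has exact order $\varepsilon^{-1/2}$.

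## 1. Introduction

In sensitivity analysis, the influence of an input $X$ on an output $Y$ is usually summarized by a score, and inputs are ranked by their scores. The Csiszár indices $S_f(X,Y)=D_f(P_{(X,Y)}\Vert P_X\otimes P_Y)$, with $f$ convex, form a large family of such scores, and they may disagree. Butucea, Delmas, Dutfoy and Schoonaert [3] therefore write $X\preceq X'$ w.r.t. $Y$ when $S_f(X,Y)\le S_f(X',Y)$ for every $f$, and call this the Csiszár order.

For Gaussian vectors with a real output, they prove that it is the order of the coefficients of determination. In higher dimension, coordinatewise comparison of the canonical correlations is sufficient (see also [1]). For $Y\in\mathbb R^2$, they also use two necessary conditions, on the largest canonical correlation and on the mutual information. What happens in between is stated as an open problem in [3, Section 3.3]. The necessary conditions do not settle it.

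**Example 1.1** (The two necessary conditions are not sufficient). Let $X$ and $X'$ have canonical correlations $(2\eta,2\eta)$ and $(3\eta,0)$ with $Y$. As $\eta\to0$, their mutual informations are equivalent to $4\eta^2$ and $4.5\eta^2$, so both conditions favor $X'$. By [3, Appendix C], their total variation indices are equivalent to $2\eta$ and $6\eta/\pi$, which favors $X$.

This leads to the following question:

**How many indices must be compared to decide the Csiszár order, and which ones?**

With two canonical correlations, three comparisons are enough, provided the last index is chosen after seeing both inputs. If the scores are fixed in advance, no finite number is enough.

Obstructions to finite lists of monotones are known for other orders. The closest is due to Kuramochi [8], who proves that the post-processing order on all measurements has infinite dimension. Hack, Braun and Gottwald [5] exclude finite lists of *strictly* monotone functions for majorization, and Datta et al. [4] study quantum resource theories. These results do not cover the two-parameter models considered here. Our bounds put no condition on the scores and come with matching upper bounds.

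### 1.1. Definitions

The Csiszár indices of a Gaussian couple depend only on its canonical correlations and are non-decreasing in each of them [3, Proposition 3.5 and Theorem 3.6]. An input with a canonical correlation equal to $1$ is maximal, so we work on
$$\mathcal T_d=\{\rho\in\mathbb R^d:\ 1>\rho_1\ge\dots\ge\rho_d\ge0\}$$
and write $\rho\preceq\rho'$ for the Csiszár order. The parameters used in [3] are $x_i=\rho_i^2$.

Let $L_\rho$ be the logarithm of $\mathrm dP_{(X,Y)}/\mathrm d(P_X\otimes P_Y)$, seen as a random variable under $P_{(X,Y)}$. For $s\in\mathbb R$, set
$$I_\rho=\mathbb E[L_\rho]=-\tfrac12\sum_i\log(1-\rho_i^2),\qquad \beta_\rho(s)=\mathbb P(L_\rho>s),\qquad \delta_\rho(s)=\mathbb E\big[(1-e^{s-L_\rho})_+\big].$$
These are the mutual information, the power of the likelihood ratio test of independence at threshold $s$, and the *hockey-stick index*, which corresponds to $f(t)=(t-e^s)_+$. By [3, Proposition 2.1 and Appendix B],
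$$\rho\preceq\rho'\iff\delta_\rho(s)\le\delta_{\rho'}(s)\quad\text{for all }s\in\mathbb R.\tag{1}$$

**Definition 1.2** (Scores and dimension). A *score* on a family of inputs is any real function on this family. The *dimension* of the family is the least $k\ge1$ for which there are scores $\phi_1,\dots,\phi_k$ with
$$X\preceq X'\iff\phi_l(X)\le\phi_l(X')\quad\text{for all }l.$$
Its *Boolean dimension* is the least $k\ge1$ for which there are $k$ scores such that the validity of $X\preceq X'$ is some function of the signs of the differences $\phi_l(X')-\phi_l(X)$.

These notions go back to Dushnik and Miller (see [15]) and to Nešetřil and Pudlák [10]; we allow ties.

### 1.2. Content and structure of the paper

Section 2 characterizes the order on $\mathcal T_2$. We do not give an exact characterization for three or more nonzero canonical correlations. Section 3 contains the lower bounds on the number of scores and the matching upper bounds. Section 4 treats Bernoulli random variables. The proofs are in the appendices.

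## 2. Csiszár order with two canonical correlations

For $\rho,\rho'\in\mathcal T_2$, consider the first threshold beyond $I_{\rho'}$ at which the two tests have the same power:
$$\tau=\inf\{s>I_{\rho'}:\ \beta_\rho(s)=\beta_{\rho'}(s)\}.$$

**Theorem 2.1** (Three comparisons decide the order). *For distinct $\rho,\rho'\in\mathcal T_2$, we have*
$$\rho\preceq\rho'\iff\rho_1\le\rho_1',\quad I_\rho<I_{\rho'}\quad\text{and}\quad\delta_\rho(\tau)\le\delta_{\rho'}(\tau),$$
*the last condition being void if $\tau=+\infty$. If only the last condition fails, then $\{s:\delta_\rho(s)>\delta_{\rho'}(s)\}$ is a bounded open interval containing $\tau$.*

These quantities are explicit. For $\rho\ne0$, let $\Theta$ be uniform on $(0,\pi/2)$ and set $r_\rho=(\rho_1^2\cos^2\Theta+\rho_2^2\sin^2\Theta)^{1/2}$. For $s\ge I_\rho$, we show in Appendix A that
$$\beta_\rho(s)=\frac12\,\mathbb E\big[e^{-(s-I_\rho)/r_\rho}\big],\qquad \delta_\rho(s)=\frac12\,\mathbb E\Big[\frac{r_\rho}{1+r_\rho}\,e^{-(s-I_\rho)/r_\rho}\Big].\tag{2}$$

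The next theorem gives the lower and upper Csiszár sets along every ray from the origin.

**Theorem 2.2** (Description of the Csiszár sets). *Let $\rho=\lambda(1,m)$ and $\rho'=\lambda'(1,m')$, with $\lambda,\lambda'\in(0,1)$ and $m,m'\in[0,1]$.*

*(i) If $m\le m'$, then $\rho\preceq\rho'$ if and only if $\lambda\le\lambda'$.*

*(ii) If $m>m'$, then for each $\lambda'$ the system*
$$\beta_\rho(s)=\beta_{\rho'}(s),\qquad\delta_\rho(s)=\delta_{\rho'}(s),\qquad I_\rho<I_{\rho'}<s\tag{3}$$
*has exactly one solution $(\lambda,s)$. Denote its first coordinate by $B(\lambda')$. Then*
$$\rho\preceq\rho'\iff\lambda\le B(\lambda').$$
*The map $B$ is an increasing analytic bijection of $(0,1)$, and $m'\lambda'/m<B(\lambda')<\lambda'$.*

**Remark 2.3** (The undecided regions). In case (ii), the boundary passes strictly between the boundary of the coordinatewise order and the level curve of the mutual information. The regions left undecided in [3, Figure 1] thus contain both comparable and incomparable inputs, and (3) separates them.

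## 3. The number of scores in the Gaussian model

### 3.1. Exact representations

**Definition 3.1** (Point-line patterns). A class of inputs *contains all point-line patterns* if the following holds. Given finitely many points $(\xi_i,\zeta_i)$ and lines $\zeta=\mu_j\xi+\nu_j$, with no point on a line, there are inputs $X_i$ and $X_j'$ in the class such that
$$X_i\preceq X'_j\iff\zeta_i<\mu_j\xi_i+\nu_j.$$

**Theorem 3.2** (The dimension is as large as possible). *Let $U$ be a nonempty open subset of $\mathcal T_2$, and consider the Gaussian inputs with canonical correlations in $U$. Let $N\ge4$.*

*(i) This class contains all point-line patterns.*

*(ii) The largest dimension of a family of $N$ inputs from this class is exactly $\lfloor N/2\rfloor$.*

*(iii) The largest Boolean dimension of such a family lies between $c\log N$ and $2\lceil\log_2N\rceil+1$, where $c>0$ is an absolute constant.*

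With a real output, both dimensions equal $1$ by [3, Corollary 3.10]. By (iii), this result has no analogue for $Y\in\mathbb R^2$, even locally, with finitely many scores and an arbitrary rule for combining their comparisons.

**Remark 3.3** (Independent inputs). The extremal families occur in an additive model. Take $\rho^{(1)},\dots,\rho^{(N)}$ in $U=\{\rho_1<N^{-1/2}\}$ and set $D_i=\mathrm{Diag}(\rho^{(i)})$. Let $Y=\sum_iD_iX_i+W$, where $X_1,\dots,X_N\sim\mathcal N(0,\mathrm I_2)$ and $W\sim\mathcal N(0,\mathrm I_2-\sum_iD_i^2)$ are independent. Then $(X_i,Y)$ has canonical correlations $\rho^{(i)}$.

### 3.2. Approximate representations

We say that scores $\phi_1,\dots,\phi_k$ are *$\varepsilon$-accurate* on $K\subset\mathcal T_d$ if, for all $\rho,\rho'\in K$,
$$\rho\preceq(1-\varepsilon)\rho'\ \Longrightarrow\ \phi_l(\rho)\le\phi_l(\rho')\text{ for all }l\ \Longrightarrow\ (1-\varepsilon)\rho\preceq\rho'.$$
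Let $k(K,\varepsilon)$ be the least possible $k\ge1$.

**Theorem 3.4** (Optimal approximation rate). *Let $d\ge2$ and let $K$ be a compact subset of $\{\rho\in\mathcal T_d:\rho_1>\rho_2>0\}$. Assume that $K$ contains $U\times\{0\}^{d-2}$ for some nonempty open $U\subset\mathcal T_2$. There are $c,C>0$, depending on $K$, such that*
$$c\,\varepsilon^{-1/2}\le k(K,\varepsilon)\le C\,\varepsilon^{-1/2}\qquad\text{for }0<\varepsilon\le1/2.$$
*The upper bound is achieved by $\rho_1$ together with the indices $\delta_\rho(\pm s_l)$, where $s_l=(n/l)^2-1$, $1\le l\le n$, and $n$ is of order $\varepsilon^{-1/2}$.*

## 4. The number of scores in the Bernoulli model

Fix a Bernoulli output $Y$ with parameter $q\in(0,1)$. The lower Csiszár sets of Bernoulli inputs are polygons with at most six vertices [3, Proposition 5.1]. This does not in general lead to a finite list of scores.

**Proposition 4.1** (Balanced and unbalanced outputs).

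*(i) If $q=1/2$, the order on Bernoulli inputs is the coordinatewise order of the two scores $|\mathrm{Cov}(X,Y)|$ and $|\mathrm{Cov}(X,Y)|/\min(p,1-p)$, where $p=\mathbb P(X=1)$ and $0/0=0$.*

*(ii) If $q\ne1/2$, the three conclusions of Theorem 3.2 hold for the class of Bernoulli inputs.*

## References

[1] S. M. Ali and S. D. Silvey. A general class of coefficients of divergence of one distribution from another. *J. Roy. Statist. Soc. B* 28, 1966.

[2] A. Basit, A. Chernikov, S. Starchenko, T. Tao and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum Math. Sigma* 9, 2021.

[3] C. Butucea, J.-F. Delmas, A. Dutfoy and A. Schoonaert. The Csiszár order for ranking the importance of input random variables. arXiv:2611.25994.

[4] C. Datta, R. Ganardi, T. V. Kondra and A. Streltsov. Is there a finite complete set of monotones in any quantum resource theory? arXiv:2212.02473.

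[5] P. Hack, D. A. Braun and S. Gottwald. Majorization requires infinitely many second laws. arXiv:2207.11059.

[6] T. Hiraguchi. On the dimension of partially ordered sets. *Sci. Rep. Kanazawa Univ.* 1, 1951.

[7] J. Huffmann and M. Mittelbach. On the distribution of the information density of Gaussian random vectors: explicit formulas and tight approximations. arXiv:2105.03925.

[8] Y. Kuramochi. Infinite dimensionality of the post-processing order of measurements on a general state space. arXiv:2111.14129.

[9] X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 2021.

[10] J. Nešetřil and P. Pudlák. A note on Boolean dimension of posets. In *Irregularities of Partitions*, Springer, 1989.

[11] D. H. Phong and E. M. Stein. Hilbert integrals, singular integrals, and Radon transforms I. *Acta Math.* 157, 1986.

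[12] M. S. Pinsker. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

[13] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Part V. Springer, 1976.

[14] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[15] W. T. Trotter. *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press, 1992.

## Appendix A. A few properties of the information density

Primes always refer to the second input, and dots denote derivatives.

By Pinsker's representation [12, Section 9.6] (see also [7]), $L_\rho$ is distributed as $I_\rho+\sum_i\rho_iU_iV_i$, with $U_i,V_i$ independent standard Gaussian variables. Hence
$$M_\rho(z):=\mathbb E[e^{zL_\rho}]=e^{zI_\rho}\prod_i(1-z^2\rho_i^2)^{-1/2},\qquad|\Re z|<1/\rho_1.\tag{4}$$
In particular, the law of $L_\rho$ determines $\rho$, and $\mathbb E[e^{-L_\rho}]=1$. We set
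$$\delta^+_\rho=\delta_\rho,\qquad\delta^-_\rho(s)=\mathbb E[(e^{s-L_\rho}-1)_+]=\delta_\rho(s)-1+e^s.$$

Let $d=2$ and $\rho\ne0$. Write $(U_1,U_2)$ in polar coordinates, with radius $R$. Then $L_\rho-I_\rho$ is distributed as the independent product $r_\rho RV_1$, and $RV_1$ has characteristic function $1/(1+t^2)$. Thus, given $r_\rho$, the variable $L_\rho-I_\rho$ is Laplace with scale $r_\rho$. For $u\ge0$ this gives
$$\mathbb P\big(\pm(L_\rho-I_\rho)>u\big)=\frac12\,\mathbb E[e^{-u/r_\rho}],\qquad\delta^\pm_\rho(I_\rho\pm u)=\frac12\,\mathbb E\Big[\frac{r_\rho}{1\pm r_\rho}e^{-u/r_\rho}\Big],\tag{5}$$
which contains (2). Two consequences will be used repeatedly.

- **(M)** For $s>I_\rho$, the index $\delta_\rho(s)$ is strictly increasing in each $\rho_i$, and has a positive derivative along rays.
- **(T)** We have $s^{-1}\log\delta_\rho(s)\to-1/\rho_1$ as $s\to\infty$, locally uniformly in $\rho\ne0$.

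For a pair $(\rho,\rho')$, write $I,I',r,r'$ for $I_\rho,I_{\rho'},r_\rho,r_{\rho'}$, and set
$$\Delta=I'-I,\qquad H=\delta_{\rho'}-\delta_\rho,\qquad T=\beta_{\rho'}-\beta_\rho.$$
Since $e^{-s}\delta_\rho(s)=\mathbb E[(e^{-s}-e^{-L_\rho})_+]$, we have
$$G(s):=e^{-s}H(s)=\int_s^\infty e^{-v}T(v)\,\mathrm dv,\qquad\dot H=H-T.\tag{6}$$
Also $G(-\infty)=0$, because $e^{-s}\delta_\rho^-(s)=\mathbb E[(e^{-L_\rho}-e^{-s})_+]\to0$ as $s\to-\infty$.

Finally, as in [9], $\delta_\rho(s)=\mathbb P(L_\rho-E>s)$ with $E$ an independent standard exponential variable. Therefore
$$\int_{\mathbb R}H=\Delta.\tag{7}$$

## Appendix B. Proofs of the results in Section 2

### B.1. Crossings of the two power functions

We use the Descartes–Laguerre rule of signs [13] in the following form. Let $D(u)=\int e^{-tu}\sigma(\mathrm dt)$ converge absolutely for $u>0$. Suppose that $(t-t_1)(t-t_2)\sigma(\mathrm dt)$ is a nonzero nonnegative measure for some $t_1,t_2$. Then $(\partial_u+t_1)(\partial_u+t_2)D>0$. By Rolle's theorem, $D$ has at most two zeros in $(0,\infty)$, counted with multiplicity.

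**Lemma B.1** (Sign of $T$). *Assume $\rho_2'<\rho_2\le\rho_1<\rho_1'$ and $\Delta>0$. Then:*

*(a) $T>0$ on $[I,I']$ and near $+\infty$, and $T<0$ near $-\infty$.*

*(b) $T$ has exactly one zero in $(-\infty,I)$.*

*(c) $T$ has at most two zeros in $(I',\infty)$, counted with multiplicity.*

*Proof.* On $[I,I']$ we have $\beta_{\rho'}\ge1/2\ge\beta_\rho$, and at least one inequality is strict. The signs at infinity follow from (5) and $\rho_1<\rho'_1$. This proves (a).

Let $w$ and $w'$ be the laws of $1/r$ and $1/r'$. If $\rho_1=\rho_2$, then $w$ is a Dirac mass. Otherwise it has density
$$\frac{2}{\pi t\sqrt{(\rho_1^2t^2-1)(1-\rho_2^2t^2)}}\qquad\text{on }(1/\rho_1,1/\rho_2).$$
The analogous formula holds for $w'$. In both cases $w\ge w'$ on $[1/\rho_1,1/\rho_2]$. By (5),
$$-2T(I-u)=\int e^{-tu}\big(e^{-\Delta t}w'(\mathrm dt)-w(\mathrm dt)\big).$$
The rule of signs applies with $t_i=1/\rho_i$. By (a), the number of zeros is odd, which proves (b).

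On the right, the measure $w'-e^{-\Delta t}w$ need not have this sign pattern, so we integrate once:
$$2T(I'+u)=u\int_0^\infty e^{-tu}V(t)\,\mathrm dt,\qquad V(t)=w'([0,t])-\int_{[0,t]}e^{-\Delta y}w(\mathrm dy).$$
It suffices to show that $\{V<0\}$ is a bounded interval, possibly empty. The function $V$ is nonnegative on $[0,1/\rho_1)$, with a positive left limit at $1/\rho_1$. It is non-decreasing on $[1/\rho_2,\infty)$, with a positive limit at infinity. This settles the case $\rho_1=\rho_2$. If $\rho_1>\rho_2$, then $V$ is continuous, and it remains to prove that $\dot V<0$ at every zero in $(1/\rho_1,1/\rho_2)$.

View $r$ and $r'$ as decreasing functions of the angle, and define $\chi(\theta)\in(0,\pi/2)$ by $r'(\chi(\theta))=r(\theta)$. Explicitly,
$$\sin^2\chi=a+b\sin^2\theta,\qquad a=\frac{\rho_1'^2-\rho_1^2}{\rho_1'^2-\rho_2'^2}>0,\qquad b=\frac{\rho_1^2-\rho_2^2}{\rho_1'^2-\rho_2'^2}>0.$$
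Then
$$\frac\pi2\,V\big(1/r(\theta)\big)=\chi(\theta)-\varphi(\theta),\qquad\text{where }\varphi(\theta)=\int_0^\theta e^{-\Delta/r(y)}\,\mathrm dy.$$
Suppose $\chi(\theta_0)=\varphi(\theta_0)$ with $0<\theta_0<\pi/2$. We must show that $\dot\chi(\theta_0)<\dot\varphi(\theta_0)$.

Set $\kappa=\sin\chi(\theta_0)/\sin\theta_0$. Since $\varphi(\theta_0)<\theta_0$, we have $\kappa<1$. Moreover,
$$\kappa^2>a+b=\frac{\rho_1'^2-\rho_2^2}{\rho_1'^2-\rho_2'^2}\ge1-\frac{\rho_2^2}{\rho_1^2}=:\kappa_0^2.$$
We compare both functions with $\psi(\theta)=\arcsin(\kappa\sin\theta)$, which agrees with them at $\theta_0$. Differentiating $\sin^2\chi$ and $\sin^2\psi$ and using $b<\kappa^2$, we get $\dot\chi(\theta_0)<\dot\psi(\theta_0)$.

Next, $\dot\psi^2=1-(1-\kappa^2)/\cos^2\psi$, so that
$$-r\log\dot\psi=\rho_1\left(\frac{1-\kappa_0^2\sin^2\theta}{1-\kappa^2\sin^2\theta}\right)^{1/2}\ \sum_{n\ge1}\frac{(1-\kappa^2)^n}{2n\cos^{2n-1}\psi}.$$
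Both factors are positive and strictly increasing in $\theta$. The difference $\dot\varphi-\dot\psi$ has the sign of $-r\log\dot\psi-\Delta$, and its integral over $(0,\theta_0)$ is zero. It is therefore positive at $\theta_0$. Thus $\dot\chi(\theta_0)<\dot\psi(\theta_0)<\dot\varphi(\theta_0)$, which proves (c). ∎

### B.2. Proof of Theorem 2.1

The cases $\rho=0$ and $\rho'=0$ are immediate. Suppose $\rho\preceq\rho'$. Then $H\ge0$, and (T) gives $\rho_1\le\rho_1'$. By (4) and (6), the continuous function $H$ is not identically zero. Hence $\Delta>0$ by (7).

Conversely, assume $\rho_1\le\rho_1'$ and $\Delta>0$. If $\rho_2\le\rho_2'$, then $\rho\preceq\rho'$ by monotonicity. Otherwise, $\Delta>0$ forces $\rho_1<\rho_1'$, and Lemma B.1 applies. Recall that $\dot G=-e^{-s}T$ and $G(\pm\infty)=0$. There are two cases.

- If $T\ge0$ on $(I',\infty)$, then $G$ strictly increases and then strictly decreases. Thus $H>0$ on $\mathbb R$.
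- Otherwise, $T$ has two simple zeros $\tau<\tau_2$ in $(I',\infty)$. Then $G$ increases from $0$, decreases until $\tau$, increases until $\tau_2$, and decreases to $0$, each time strictly.

In the second case, $\{H<0\}$ is empty if $H(\tau)\ge0$, and is a bounded open interval containing $\tau$ otherwise. ∎

In particular,
$$\rho_1\le\rho_1',\quad\Delta>0,\quad H\ge0\text{ on }[I',\infty)\quad\Longrightarrow\quad\rho\preceq\rho'.\tag{8}$$

### B.3. Proof of Theorem 2.2

Point (i) follows from monotonicity and (T). Let $m>m'$. Then $\Delta>0$ implies $\lambda<\lambda'$.

**Uniqueness.** Let $(\lambda,s)$ solve (3); we call $(\rho,\rho')$ a *tangent pair*. By (M), $H(s)=0$ excludes $\rho_2\le\rho_2'$. Hence $m'\lambda'/m<\lambda<\lambda'$, and Lemma B.1 applies. By (6), $T$ takes negative values to the right of $s$, so $s$ is the first of its two simple zeros in $(I',\infty)$. Section B.2 then gives
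$$s=\tau,\qquad H>0\text{ on }\mathbb R\setminus\{\tau\},\qquad\ddot H(\tau)=-\dot T(\tau)>0.\tag{9}$$
Thus $\rho\preceq\rho'$, while by (M) any increase of $\lambda$ makes $H(s)$ negative. So $\lambda$ is the largest value for which $\rho\preceq\rho'$, and $(\lambda,s)$ is unique.

**Existence.** If $\Delta>0$ and $u\ge0$, then (2) gives
$$H(I'+u)\ge\frac{\lambda\,e^{-u/\lambda}}{2(1+\lambda)}\Big(\mathbb P(r'\ge\lambda)-e^{-\Delta/\lambda}\Big).\tag{10}$$
By (8), $\rho\preceq\rho'$ for small $\lambda$. By continuity and (T), there is a largest such $\lambda$. For this value, Theorem 2.1 gives $\Delta>0$, and hence $\lambda<\lambda'$.

If $H$ were positive on $[I',\infty)$, then (T), continuity and (8) would allow a larger $\lambda$. So $H(s)=0$ for some $s\ge I'$. Since $H\ge0$, we get $\dot H(s)=0$, and $T(s)=0$ by (6). Finally $s>I'$, because $T(I')>0$.

**Regularity.** At a solution, the Jacobian of $(H,\partial_sH)$ in $(\lambda,s)$ equals $\partial_\lambda H\cdot\partial_s^2H$. It is nonzero by (M) and (9). The solution is therefore analytic in $\lambda'$, and jointly analytic in $(\lambda',m',m)$ on the convex set
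$$\Omega=\{0<\lambda'<1,\ 0<m'<m<1\}.$$
We have $\dot B=-\partial_{\lambda'}H/\partial_\lambda H>0$ and $B(0+)=0$. For fixed $\lambda$, we have $\Delta\to\infty$ as $\lambda'\to1$, so the right-hand side of (10) becomes positive. Hence $B(1-)=1$. ∎

## Appendix C. Proofs of the results in Section 3

### C.1. A normal form near a tangent pair

For $s>I_\rho$, let $J(\rho,s)$ be the Jacobian determinant of $\rho\mapsto(\delta_\rho(s),\beta_\rho(s))$. The next lemma plays the role of the rotational curvature condition of [11].

**Lemma C.1** (Non-degeneracy). *Every nonempty open set $U\subset\mathcal T_2$ contains a tangent pair of interior points with $J(\rho,\tau)J(\rho',\tau)\ne0$.*

*Proof.* The product is an analytic function on $\Omega$. Since $m'\lambda'/m<B(\lambda')<\lambda'$, the point $\rho$ tends to $\rho'$ as $m\downarrow m'$. The tangent pairs inside $U$ thus correspond to a nonempty open subset of $\Omega$. It suffices to find one point of $\Omega$ where the product is nonzero, and we look for it near independence.

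For $a\in(0,\infty)^2$, insert $\rho=\eta a$ and $s=\eta^2\sigma$ in the formulas (2). The map
$$\Psi(a,\sigma,\eta)=\eta^{-1}\big(2\delta_\rho(s),\,1-2\beta_\rho(s)\big)$$
extends analytically to $\eta=0$, with value $\big(\mathbb E[r_a],\,(\sigma-|a|^2/2)\,\mathbb E[1/r_a]\big)$. Set
$$a(m)=\frac{(1,m)}{\mathbb E[r_{(1,m)}]},\qquad g(m)=\mathbb E[1/r_{a(m)}],\qquad\iota(m)=\frac{|a(m)|^2}2,\qquad j=\iota g.$$
Then
$$\Psi(\ell a(m),\sigma,0)=\big(\ell,\ \sigma g(m)/\ell-\ell j(m)\big).\tag{11}$$

We have $g(1)=\iota(1)=1$. As $m\downarrow0$, Fatou's lemma gives $g(m)\to\infty$, and dominated convergence gives $mg(m)\to0$. Since $0\le r_{(1,m)}-\cos\Theta\le m$, we also have $\iota(m)=\pi^2/8+O(m)$.

It follows that no arc of the analytic curve $m\mapsto(g(m),j(m))$ lies on a line. Indeed, $g$ is not constant. An identity $(\sigma-\iota)g\equiv C$ would give $\sigma=\pi^2/8$ and then $C=0$ as $m\downarrow0$, which fails at $m=1$.

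Consider an open rectangle of pairs $(m',m)$ with $m'$ near $0$ and $m$ near $1$, on which $g(m')>g(m)$ and $\iota(m')>\iota(m)$. The slope of the chord satisfies
$$\sigma_0=\frac{j(m')-j(m)}{g(m')-g(m)}>\iota(m')>\iota(m).\tag{12}$$
The function $\sigma_0\dot g(m)-\partial_mj(m)$ does not vanish identically on the rectangle. Otherwise, for a fixed $m$ with $\dot g(m)\ne0$, the slope $\sigma_0$ would not depend on $m'$, and an arc would lie on a line. The same holds with $m$ and $m'$ exchanged. By analyticity, we can fix $(m',m)$ at which both functions are nonzero. By (11), this says that $\Psi(\cdot,\sigma_0,0)$ has a nonzero Jacobian at $a(m)$ and at $a(m')$.

The equation $\Psi(\ell a(m),\sigma,\eta)=\Psi(a(m'),\sigma,\eta)$ holds at $(\ell,\sigma,\eta)=(1,\sigma_0,0)$. Its Jacobian in $(\ell,\sigma)$ there is $g(m)-g(m')\ne0$. It thus has a nearby solution for small $\eta>0$. By (12), this solution satisfies (3), and by continuity both Jacobians remain nonzero. ∎

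**Lemma C.2** (Normal form). *Let $(\rho^0,\rho'^0)$ be a pair given by Lemma C.1. There are smooth local coordinates $(u,v)$ centered at $\rho^0$ and $(u',v')$ centered at $\rho'^0$, and a smooth function $F$, such that locally $\rho\preceq\rho'$ if and only if $F\ge0$, and*
$$F=u'-u-(v'-v)^2+O\big(|(u,v,u',v')|^3\big).\tag{13}$$
*Moreover, if $F(\rho,\rho')=0$, then $t\rho\not\preceq\rho'$ for $1<t<1/\rho_1$.*

*Proof.* Let $\tau$ and $\gamma=\ddot H(\tau)>0$ refer to the pair $(\rho^0,\rho'^0)$. Define
$$u=\delta_\rho(\tau)-\delta_{\rho^0}(\tau),\qquad v=\frac{\dot\delta_\rho(\tau)-\dot\delta_{\rho^0}(\tau)}{\sqrt{2\gamma}},$$
and define $(u',v')$ likewise. Since $\dot\delta_\rho=\delta_\rho-\beta_\rho$, these are local coordinates by Lemma C.1.

Fix a small $h>0$. By (9), (T) and continuity, the following holds for all nearby pairs. The function $H$ is positive on $[I',\infty)\setminus(\tau-h,\tau+h)$, and on $[\tau-h,\tau+h]$ it has a positive second derivative and an interior minimum. Let $F$ be this minimum. It is smooth by the implicit function theorem, and it decides the order by (1) and (8).

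Taylor's formula gives
$$H(\tau+z)=u'-u+\sqrt{2\gamma}\,(v'-v)z+\tfrac12\big(\gamma+O(|z|+|(u,v,u',v')|)\big)z^2.$$
The minimizer is $O(|v'-v|)$, which yields (13). The last assertion follows from (M). ∎

### C.2. Proof of Theorem 3.2

**Point (i).** For small $\eta>0$, associate with a point $(\xi,\zeta)$ and with a line $(\mu,\nu)$ the inputs of coordinates
$$(u,v)=\big(\eta^2(\zeta-\xi^2),\ \eta\xi\big),\qquad(u',v')=\big(\eta^2(\nu+\mu^2/4),\ \eta\mu/2\big).$$
By (13), $F=\eta^2(\mu\xi+\nu-\zeta)+O(\eta^3)$. There are finitely many pairs and no incidence, so all signs are correct for small $\eta$.

The rest of the proof uses only (i).

**Point (ii).** Hiraguchi's theorem [6, 15] states that a partial order on $N\ge4$ elements is the intersection of at most $\lfloor N/2\rfloor$ total orders. Identifying equivalent inputs, and adding isolated elements if needed, gives the upper bound.

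For the lower bound we build the standard example of dimension theory [15]. Take the points $(i,\frac12-i^2)$ and the lines $\zeta=-2j\xi+j^2$, for $1\le i,j\le\lfloor N/2\rfloor$. The height of line $j$ above point $i$ is $(i-j)^2-\frac12$. So there are inputs with $X_i\preceq X_j'$ if and only if $i\ne j$. We add an arbitrary input if $N$ is odd.

For each $i$, some score satisfies $\phi(X_i)>\phi(X_i')$. One score cannot serve two indices $i\ne j$, since then
$$\phi(X_i)>\phi(X_i')\ge\phi(X_j)>\phi(X_j')\ge\phi(X_i).\tag{14}$$

**Point (iii).** Number the inputs by $i\in\{0,\dots,N-1\}$, and encode the binary digits of $i$ as $e_l(i)\in\{-1,1\}$. Comparing the scores $i$, $e_l(i)$ and $i\,e_l(i)$ detects whether two indices are equal, and identifies both if they are not. This gives the upper bound.

For the lower bound we use a halving argument of the kind found in [2].

*Claim.* Let a bipartite graph have $n$ vertices and no 4-cycle. Suppose that the adjacency of a left vertex $x$ and a right vertex $y$ is a function of the signs of $\phi_l(x)-\phi_l(y)$, $1\le l\le k$. Then the graph has at most $70^kn^{7/6}$ edges.

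We argue by induction on $k$, and then on $n$. For $k=0$ the graph is empty or a star. For $k\ge1$, split each side according to whether $\phi_k$ is below, equal to, or above a median of its $n$ values. This gives nine blocks. The blocks below–below and above–above have at most $n/2$ vertices each, and on the other seven the last sign is constant. The number of edges is thus at most
$$2\cdot70^k(n/2)^{7/6}+7\cdot70^{k-1}n^{7/6}=(2^{-1/6}+0.1)\,70^kn^{7/6}\le70^kn^{7/6}.$$

Now take the classical grid of incidence geometry. The points are $\{1,\dots,n\}\times\{1,\dots,2n^2\}$, and the lines have integer coefficients $1\le\mu\le n$ and $1\le\nu\le n^2$. The incidence graph has $3n^3$ vertices, $n^4$ edges and no 4-cycle.

Apply (i) to these points and to the lines shifted vertically by $\pm\frac12$. This gives a family of at most $4n^3$ inputs; let $k$ be its Boolean dimension. A point lies on a line if and only if it is below the upper shift and not below the lower one. Incidence is therefore a function of $2k$ signs, and the claim gives $n^4\le70^{2k}(3n^3)^{7/6}$. Hence $70^{2k}\ge\sqrt n/4$. To conclude, take $n=\lfloor(N/4)^{1/3}\rfloor$ and complete the family arbitrarily. ∎

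### C.3. Proof of the lower bound in Theorem 3.4

We may assume that $\varepsilon$ is small. Use Lemma C.2 inside $U$, and let $\rho(\theta)$ have coordinates $(u,v)=(-2\theta^2,\theta)$. By (13),
$$F(\rho(\theta),\rho')=u'+\theta^2+2\theta v'-v'^2+O\big(|(\theta,u',v')|^3\big).$$
At the origin, $(F,\partial_\theta F)$ vanishes and its Jacobian matrix in $(u',v')$ is $\mathrm{Diag}(1,2)$. So there is a smooth curve $\rho'(\theta')$ such that $F(\rho(\theta),\rho'(\theta'))$ and its derivative in $\theta$ vanish at $\theta=\theta'$. Since $\partial_\theta^2F\ge1$ near the origin, there is $\theta_0>0$ with
$$F(\rho(\theta),\rho'(\theta'))\ge\tfrac12(\theta-\theta')^2\qquad\text{for }|\theta|,|\theta'|\le\theta_0.$$

Take points $\theta_i$ with spacing $A\sqrt\varepsilon$ in $[-\theta_0,\theta_0]$, and set $a_i=(1-\varepsilon)^{-2}\rho(\theta_i)$ and $b_i=\rho'(\theta_i)$. As $F$ is Lipschitz, a large constant $A$ ensures that $a_i\preceq(1-\varepsilon)b_j$ for $i\ne j$. On the other hand, $(1-\varepsilon)a_i\not\preceq b_i$ by Lemma C.2.

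In an $\varepsilon$-accurate list, every score thus satisfies $\phi(a_i)\le\phi(b_j)$ for $i\ne j$, and for each $i$ some score satisfies $\phi(a_i)>\phi(b_i)$. As in (14), these scores are distinct. There are at least $2\theta_0/(A\sqrt\varepsilon)$ of them. ∎

### C.4. Proof of the upper bound in Theorem 3.4

We replace $K$ by $\{t\rho:\rho\in K,\ 1/2\le t\le1\}$, which satisfies the same assumptions. Constants depend only on $K$, and $\langle s\rangle=1+|s|$.

**Lemma C.3** (Uniform estimates). *For $\rho\in K$ and $\pm s\ge0$, we have:*

*(a) $\delta^\pm_\rho(s)\asymp\langle s\rangle^{-1/2}e^{-|s|/\rho_1}$;*

*(b) $|\partial_s^2\log\delta_\rho^\pm(s)|\le C\langle s\rangle^{-2}$;*

*(c) $\partial_t\log\delta^\pm_{t\rho}(s)\big|_{t=1}\ge c\langle s\rangle$.*

*Proof.* Let $p_\rho$ be the density of $L_\rho$, and set $h_\rho^\pm(s)=e^{\pm s/\rho_1}\delta_\rho^\pm(s)$. Points (a) and (b) follow from the first two of these estimates:
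$$|\partial_s^jh^\pm_\rho(s)|\le C\langle s\rangle^{-j-1/2}\quad(s\in\mathbb R,\ j=0,1,2),\qquad h^\pm_\rho(s)\ge c\langle s\rangle^{-1/2}\quad(\pm s\ge0),$$
$$p_\rho(s)\ge c\langle s\rangle^{-1/2}e^{-|s|/\rho_1}\quad(s\in\mathbb R).\tag{15}$$

First let $d=2$. The density $p_\rho(s)=\mathbb E[e^{-|s-I|/r}/(2r)]$ is continuous, so $\delta_\rho^\pm$ is of class $C^2$. The variable $y=1/r-1/\rho_1$ satisfies $y\asymp\Theta^2$. Hence $\mathbb E[y^je^{-yu}]\asymp\langle u\rangle^{-j-1/2}$ for $u\ge0$. This gives (15) and, through (5), the estimates on $h^\pm_\rho$ for $\pm(s-I)\ge0$.

On the opposite half-line, the identity $\delta_\rho^+-\delta_\rho^-=1-e^s$ shows that $h_\rho^\pm$ and its first two derivatives are $O(e^{-(1/\rho_1-1)|s|})$. Since $\delta_\rho^\pm$ is monotone in $s$, the lower bound on $h_\rho^\pm$ extends to $\pm s\ge-A$ for any fixed $A$.

For general $d$, write $L_\rho=L_{\bar\rho}+W$, with $\bar\rho=(\rho_1,\rho_2)$ and $W$ independent of $L_{\bar\rho}$. Since $\rho_1-\rho_2$ is bounded below on $K$, (4) gives $\mathbb E[e^{(1/\rho_1+c)|W|}]\le C$. Moreover,
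$$h^\pm_\rho(s)=\mathbb E\big[e^{\pm W/\rho_1}h^\pm_{\bar\rho}(s-W)\big],\qquad p_\rho(s)=\mathbb E[p_{\bar\rho}(s-W)].$$
The upper bounds carry over because $\langle s-W\rangle^{-1}\le\langle W\rangle\langle s\rangle^{-1}$. The lower bounds carry over by restricting to an event $\{|W|\le A\}$ of probability at least $1/2$.

We now prove (c). From $\delta_\rho(s)=\mathbb P(L_\rho-E>s)$, we get $\int e^{zs}\delta_\rho(s)\,\mathrm ds=M_\rho(z)/(z(1+z))$ for $\Re z=1/2$. For $\rho_i>0$, formula (4) gives
$$\partial_{\rho_i}\frac{M_\rho(z)}{z(1+z)}=\frac{\rho_i}{1-\rho_i^2}\,M_\rho(z)\,\frac{1-z\rho_i^2}{1-z^2\rho_i^2}.$$
The last fraction is the transform of the positive kernel
$$k_i(u)=\frac{1-\rho_i\,\mathrm{sgn}(u)}{2\rho_i}\,e^{-|u|/\rho_i}.$$
As $M_\rho(z)=O(|z|^{-2})$ on this line, we may differentiate under the inversion integral:
$$\partial_{\rho_i}\delta^\pm_\rho=\frac{\rho_i}{1-\rho_i^2}\;p_\rho*k_i\ge0.$$
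For $i=1$, integrate (15) over the points at distance at most $1$ from the segment between $0$ and $s$. This gives $p_\rho*k_1(s)\ge c\langle s\rangle^{1/2}e^{-|s|/\rho_1}$. Together with (a), it proves (c). ∎

The $2n$ scores of Theorem 3.4 are monotone for $\preceq$, by (1) and Lemma C.3(a). As $(1-\varepsilon)\rho'\preceq\rho'$, this gives the first implication in the definition of accuracy.

Conversely, let $\rho,\rho'$ belong to the original set $K$, and suppose that every score of $\rho$ is at most that of $\rho'$. For $s\ge0$ and either sign, set
$$D(s)=\log\delta^\pm_{\rho'}(\pm s)-\log\delta^\pm_\rho(\pm s).$$
Then $D(s_l)\ge0$ for all $l$. The interval $[s_{l+1},s_l]$ has length at most $2n^2/l^3$, and on it $\langle s\rangle\ge n^2/(4l^2)$. On this interval, linear interpolation and (b) give
$$D(s)\ge-Cl^{-2}\ge-4C\langle s\rangle n^{-2}.$$
For $s\ge s_1=n^2-1$, point (a) and $\rho_1\le\rho_1'$ give $D(s)\ge-C\ge-C\langle s\rangle n^{-2}$. Finally, (c) gives
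$$\log\delta^\pm_\rho(\pm s)-\log\delta^\pm_{(1-\varepsilon)\rho}(\pm s)\ge c\,\varepsilon\langle s\rangle.$$
If $n^2\ge4C/(c\varepsilon)$, adding these bounds yields $\delta_{(1-\varepsilon)\rho}\le\delta_{\rho'}$ on $\mathbb R$. By (1), $(1-\varepsilon)\rho\preceq\rho'$. ∎

## Appendix D. Proof of the result in Section 4

Let $Z$ be the density ratio of $(X,Y)$ under $P_X\otimes P_Y$, let $Q_Z$ be its quantile function, and set $\Lambda(y)=\int_0^y(1-Q_Z)$. By [3, Proposition 2.1], $X\preceq X'$ if and only if $Z$ is smaller than $Z'$ in the convex order. As the means are equal, this is equivalent to $\Lambda\le\Lambda'$ on $[0,1]$, see [14, Section 3.A]. Both functions are concave, piecewise linear and zero at $0$ and $1$. It is therefore enough to check the inequality at the vertices of $\Lambda$.

Set $c=-\mathrm{Cov}(X,Y)$. The joint law differs from the product law by $-c$ at $(0,0)$ and $(1,1)$, and by $+c$ at the other two points.

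**Point (i).** The cases $c=0$ and $c'=0$ are clear. Otherwise, with $\alpha=\min(p,1-p)$, the function $\Lambda$ interpolates the points
$$(\alpha/2,\,|c|),\qquad(1/2,\,2|c|),\qquad(1-\alpha/2,\,|c|).$$
Comparing maxima and initial slopes shows that $|c|\le|c'|$ and $|c|/\alpha\le|c'|/\alpha'$ are necessary. They are sufficient by symmetry, since $\Lambda'(\alpha/2)\ge\min(|c'|,\,\alpha|c'|/\alpha')$.

**Point (ii).** Replacing $Y$ by $1-Y$ if needed, assume $q>1/2$. Let $q<p<p'<1$ and $c,c'>0$. The interior vertices of $\Lambda$ are
$$\big((1-p)(1-q),\ c\big),\qquad\big(1-q+(2q-1)p,\ 2c\big),\qquad\big(1-(1-p)q,\ c\big).$$
The middle abscissa lies under the second edge of $\Lambda'$, which has slope $c'/(p'q)$. The inequality at this vertex reads
$$c\le\mu p+\nu,\qquad\text{with }\mu=\frac{(2q-1)c'}{2qp'}\text{ and }\nu=\frac{c'}{2q}.\tag{16}$$
It implies $c\le c'$. The other two inequalities follow, since the corresponding abscissas lie in the interval where $\Lambda'\ge c'$. Thus $X\preceq X'$ is equivalent to (16). This line carries one side of the hexagon of [3, Proposition 5.1].

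Fix $q<p_0<p_0'<1$ and a small $c_0'>0$. Let $(\mu_0,\nu_0)$ be the corresponding line, and set $c_0=\mu_0p_0+\nu_0$. All parameters near $(p_0,c_0)$ and $(p_0',c_0')$ are admissible. Since $q\ne1/2$, the map $(p',c')\mapsto(\mu,\nu)$ is a local homeomorphism, so every line near $(\mu_0,\nu_0)$ comes from an input.

The affine map
$$(\xi,\zeta)\mapsto\big(p_0+\eta\xi,\ c_0+\eta\mu_0\xi+\eta^2\zeta\big)$$
preserves the relation "the point is below the line". For small $\eta>0$, it sends any finite configuration to points near $(p_0,c_0)$ and lines near $(\mu_0,\nu_0)$. The Bernoulli inputs therefore contain all point-line patterns, and Section C.2 gives the other two conclusions. ∎
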